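# Selfish Event-Triggered Nash Equilibrium Seeking Beyond Monotonicity: A Sharp Condition for Prescribed Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when players who only move uphill on their own payoffs can reach a Nash equilibrium within transient bounds of their own choosing. The games have scalar actions, $C^2$ payoffs and a radially unbounded pseudo-gradient. The deciding condition is the absence of a *stampede*: a joint uphill move that weakens no mover's incentive. For quadratic games, this means that the negated pseudo-gradient Jacobian is a P-matrix.

Under this condition, a distributed event-triggered law using exact marginal payoffs keeps each of them inside any nonincreasing envelope that contains it initially. It does so for all positive gains and all relative thresholds in $(0,1)$, without Zeno behavior. With only noise-free payoff measurements, the same holds for comparable envelopes and sufficiently fast probing, with a dwell time independent of the probing frequency. Envelopes with a common exponential rate give exponential convergence with no residual error.

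Conversely, every game with a stampede is arbitrarily close to one in which some envelopes cannot be met by any uphill motion with a given deadband, even a centrally planned one. For quadratic games with nonzero principal minors, neither the perturbation nor the deadband is needed.

## 1. Introduction

Nash equilibrium seeking (NES) asks players to find an equilibrium of a game that none of them knows. Frihauf, Krstić and Başar [1] showed that sinusoidal extremum seeking achieves this locally when the game is diagonally dominant. Later designs provide fixed-time practical convergence [2] or handle monotone games [3].

Event-triggered control saves bandwidth by updating an input only when a monitored error becomes large [4]. It was combined with extremum seeking in [5]. Rodrigues, Oliveira, Krstić and Başar [6] brought this combination to games, giving each player its own gain and its own relative trigger. Their result concerns local convergence to a residual set in diagonally dominant quadratic games, and their proof restricts the thresholds in terms of the unknown game. Moreover, as observed in [7], a purely relative trigger on a raw demodulated signal makes events accumulate at its zero crossings. The offset introduced there, for scalar maps, gives practical convergence and a dwell-time bound that decreases with the probing frequency.

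The aim behind [6] is that each player tunes itself and improves its own payoff, and yet the group converges. We ask in which games this is possible. To make the question precise, each player prescribes an envelope for its own marginal payoff, which measures how far it is from a best response. For scalar actions, $C^2$ payoffs and a radially unbounded pseudo-gradient, we prove the following.

1. If the game has no stampede, one event-triggered law with exact marginal payoffs meets all envelopes that contain the initial state. Every positive gain and every threshold in $(0,1)$ works (Theorem 1).
2. Noise-free payoff measurements suffice if the envelopes are comparable and the probing frequency is large enough. The frequency is constant, and the dwell time does not depend on it (Theorem 2).
3. The condition is necessary, up to arbitrarily small perturbations, for uphill motions with a deadband. For quadratic games with nonzero principal minors, it is necessary for all uphill motions (Theorem 3 and Corollary 2).

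The condition is weaker than requiring a P-matrix Jacobian everywhere. P-matrices go back to the stability conditions of Hicks [8], which Samuelson showed to be insufficient for linear adjustment [9]. They yield standard uniqueness conditions [10], [11]. Under the uniform P-function condition, convergence of best responses is obtained in [11] only with further assumptions. Linear adjustment can be stabilized by a hierarchy of gains [12], [13], but this needs an agreed ordering of the players and gain ratios fitted to the game. Random search [14] and higher-order dynamics designed for the game [15] reach beyond monotonicity, but their moves need not be uphill.

Our barrier gain comes from funnel and prescribed performance control [16], [17], where the usual multivariable hypothesis is sign-definiteness [18]. We replace that hypothesis by an induction over groups of players. The weights used in it are adapted from the completely-S condition for reflected processes [19], [20], and a related argument bounds Lotka–Volterra systems [21]. Removing bias by a decaying dither is an idea of unbiased extremum seeking [22]. Games add a difficulty: the other players' motion affects a payoff to first order even at the equilibrium. We cancel this effect exactly between events, and use the dwell time itself to show that a median discards the remaining errors. No averaging theorem is needed.

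## 2. $N$-Player Game with Smooth Payoffs: General Formulation

Player $i\in\{1,\dots,N\}$ chooses $\theta_i\in\mathbb R$ and receives $y_i=J_i(\theta)$, where $J_i\in C^2(\mathbb R^N)$ is unknown. The pseudo-gradient $G$ and its Jacobian $H$ are

$$G_i=\frac{\partial J_i}{\partial\theta_i},\qquad H_{ij}=\frac{\partial G_i}{\partial\theta_j}.$$

Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** $\|G(\theta)\|\to\infty$ as $\|\theta\|\to\infty$.

### 2.1 Stampede-Free Games

**Definition 1 (Stampede).** A *stampede* at $\theta$ is a vector $d\neq0$ such that

$$d_iG_i(\theta)\ge0\quad\text{and}\quad d_i\,(H(\theta)d)_i\ge0\qquad\text{for all } i. \tag{1}$$

It is *strict* if both inequalities are strict whenever $d_i\ne0$.

The first inequality says that nobody moves downhill. The second says that the joint move weakens no mover's incentive to continue.

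**Assumption 2.** The game has no stampede at any point.

Taking $d$ along a coordinate axis shows that $H_{ii}<0$ everywhere. Hence the Nash equilibria are the zeros of $G$.

A P-matrix is a matrix whose principal minors are all positive. By Fact A of the Appendix, there is no stampede at $\theta$ if $-H(\theta)$ is a P-matrix, and the converse holds when $G(\theta)=0$. A quadratic game therefore satisfies both assumptions exactly when $-H$ is a P-matrix. This includes the diagonally dominant games of [6].

Both assumptions also hold if $-G$ is a *uniform P-function*, meaning that for some $\mu>0$ and all $\theta,\theta'$,

$$\max_i\,(\theta_i-\theta_i')\big(G_i(\theta')-G_i(\theta)\big)\ge\mu\|\theta-\theta'\|^2. \tag{2}$$

Indeed, fixing $\theta'$ gives Assumption 1, and letting $\theta'\to\theta$ shows that $-H(\theta)$ is a P-matrix. Every strongly monotone game satisfies (2).

### 2.2 Continuous-Time Seeking with Prescribed Performance

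An *envelope* is a positive, nonincreasing $C^1$ function $\rho_i$ on $[0,\infty)$. Write $\rho=\max_i\rho_i$. The envelopes are *comparable* if, for some $\gamma\in(0,1]$ and $\lambda>0$,

$$\rho_i\ge\gamma\rho,\qquad -\dot\rho_i\le\lambda\rho_i\qquad\text{for all } i. \tag{3}$$

Examples are $c_ie^{-\lambda t}$, and $\varepsilon_i+c_ie^{-\lambda_it}$ with arbitrary positive parameters. Any envelopes satisfy (3) on a bounded time interval, with constants depending on the interval.

A locally absolutely continuous path $\hat\theta$ on $[0,\infty)$ *meets the envelopes* if $|G_i(\hat\theta(t))|<\rho_i(t)$ for all $i$ and $t$. Write $u$ for its velocity. The path is *selfish* if $u_iG_i(\hat\theta)\ge0$ almost everywhere, so that no player's own motion lowers its payoff. It has *deadband* $\delta>0$ if $u_i=0$ at almost every time at which $|G_i(\hat\theta)|<\delta\rho_i$.

Define the normalized marginal payoff and the margin by

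$$\xi_i=\frac{G_i(\hat\theta)}{\rho_i},\qquad z_i=1-|\xi_i|.$$

The continuous-time law to be emulated is

$$\dot{\hat\theta}_i=K_i\,\frac{G_i(\hat\theta)}{z_i}=K_i\rho_i\,\psi(\xi_i),\qquad \psi(x)=\frac{x}{1-|x|}. \tag{4}$$

## 3. Distributed Event-Triggered Tuning

### 3.1 Triggering Mechanism

Player $i$ selects a gain $K_i>0$, a threshold $\sigma_i\in(0,1)$ and an envelope $\rho_i$. At each of its *check times*, it has an estimate $\hat G_i$ of $G_i(\hat\theta)$ and forms

$$\hat\xi_i=\hat G_i/\rho_i,\qquad v_i=\rho_i\,\psi(\hat\xi_i).$$

This requires $|\hat\xi_i|<1$, which will be proved.

**Definition 2 (Barrier Triggering Condition).** The nominal action obeys $\dot{\hat\theta}_i=u_i=K_iq_i$, where $q_i$ is held between events and is initially zero. A check produces an event if

$$\big(q_i=0\ \text{ and }\ |v_i|\ge\rho_i\big)\quad\text{or}\quad\big(q_i\ne0\ \text{ and }\ |q_i-v_i|\ge\sigma_i|v_i|\big).$$

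At an event, $q_i$ is set to $v_i$ if $|v_i|\ge\rho_i/2$, and to zero otherwise.

A moving player thus uses the relative trigger of [6], applied to $v_i$. Since $\rho_i$ is nonincreasing, one of two alternatives holds immediately after every check:

$$\text{(a) } q_i=0,\ \ |v_i|<\rho_i;\qquad\text{(b) } |q_i|\ge\rho_i/2,\ \ |q_i-v_i|<\sigma_i|v_i|. \tag{5}$$

In case (b), $q_i$ and $v_i$ have the same sign, and

$$(1-\sigma_i)|v_i|\le|q_i|\le2|v_i|,\qquad |\hat\xi_i|\ge1/5. \tag{6}$$

The last bound follows from $|v_i|\ge\rho_i/4$.

In the *ideal loop*, every time is a check time and $\hat G_i=G_i(\hat\theta)$.

### 3.2 Pseudo-Gradient Estimate

In the *payoff-based loop*, player $i$ measures only $y_i(t)=J_i(\theta(t))$. Let $T=2\pi/\omega$, and let $\omega_1,\dots,\omega_N$ be distinct positive integer multiples of $\omega$. Each player has an arbitrary clock offset $\phi_i\in[0,T)$ and plays

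$$\theta_i=\hat\theta_i+S_i,\qquad S_i(t)=a_i(t)\cos\big(\omega_i(t-\phi_i)\big),\qquad a_i(t)=T\,2^{\lceil\log_2\rho_i(t)\rceil}.$$

The amplitude is piecewise constant, with $T\rho_i\le a_i<2T\rho_i$. Demodulation over one period gives

$$g_i(t)=\frac1T\int_{t-T}^{t}\frac{2}{a_i(s)}\cos\big(\omega_i(s-\phi_i)\big)\,y_i(s)\,ds.$$

Put $m=4N+1$. The check times are $t=\phi_i+\ell T$ for integers $\ell\ge m$, and

$$\hat G_i(t)=\operatorname{median}\{g_i(t),\,g_i(t-T),\,\dots,\,g_i(t-(m-1)T)\}. \tag{7}$$

## 4. Closed-Loop System

Assumptions 1 and 2 hold throughout this section.

### 4.1 Distance to the Envelopes

The first lemma gives each group of players a weighted incentive that decreases under the uphill motion of any member.

**Lemma 1.** *Let $\Omega$ be compact. There is $\nu\in(0,1]$ with the following property. For every nonempty set $I$ of players and every $s\in\{\pm1\}^I$, there are smooth functions $p_i\ge\nu$ on $\mathbb R^N$, $i\in I$, with $\sum_{i\in I}p_i=1$, such that*

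$$-\sum_{i\in I}p_i(\theta)\,s_iH_{ij}(\theta)s_j\ge\nu\qquad(j\in I) \tag{8}$$

*on $\Omega_{I,s}=\{\theta\in\Omega: s_iG_i(\theta)\ge0\text{ for all }i\in I\}$.*

*Proof.* Fix $\theta\in\Omega_{I,s}$ and put $R_{ij}=-s_iH_{ij}(\theta)s_j$ for $i,j\in I$. Suppose a probability vector $x$ satisfies $Rx\le0$. Set $d_i=s_ix_i$ on $I$ and $d_i=0$ elsewhere. Then $d_iG_i\ge0$ and $d_i(Hd)_i=-x_i(Rx)_i\ge0$ on $I$, so $d$ is a stampede.

No such $x$ exists, so Fact B gives a positive probability vector $p$ with $p^\top R>0$. The same $p$ works in a neighborhood of $\theta$. Cover $\Omega_{I,s}$ by finitely many such neighborhoods, assign the uniform vector to the complement of $\Omega_{I,s}$, and combine these vectors by a smooth partition of unity. Convex combinations preserve the strict inequalities. Compactness and the finite number of pairs $(I,s)$ give $\nu$. ∎

The next lemma is the main estimate. It assumes no relation between the gains of different players.

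**Lemma 2.** *Fix a compact set $\Omega$, constants $\gamma,\lambda$ as in (3), and positive numbers $\underline k,\bar k,z_0,\bar\rho$. There is $z_*\in(0,\min\{z_0,1/4\}]$ with the following property.*

*Let $\hat\theta:[t_0,t_1)\to\Omega$ be locally Lipschitz. Suppose that (3), $\rho\le\bar\rho$ and $z_i>0$ hold on this interval, and that $z_i(t_0)\ge z_0$. Suppose also that, for all $i$ and almost everywhere,*

$$|u_i|\le\frac{\bar k\rho_i}{z_i},\qquad\text{and}\qquad u_i\operatorname{sgn}G_i\ge\frac{\underline k\rho_i}{z_i}\ \text{ whenever } z_i\le\frac14. \tag{9}$$

*Then $z_i\ge z_*$ on $[t_0,t_1)$ for all $i$.*

*Proof.* Let $L$ bound all $|H_{ij}|$ on $\Omega$. Let $\Lambda$ bound $\bar\rho\sum_{i\in I}|\partial p_i/\partial\theta_j|$ on $\Omega$, for all $j$ and all weights of Lemma 1. Choose $c\in(0,1]$ such that

$$c\Lambda\le\frac\nu2,\qquad \frac{\nu\underline k\gamma}{2c}\ge(L+1)N\bar k+\lambda. \tag{10}$$

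Set $\beta_{N+1}=\min\{z_0,1/4\}$ and $\beta_k=\nu\gamma c\,\beta_{k+1}$. We prove by downward induction on $k$ that

$$\max_{i\in I}z_i(t)\ge\beta_k\quad\text{for all } t\text{ and all } I\text{ with }|I|=k. \tag{11}$$

This is vacuous for $k=N+1$. Assume it for $k+1$, and write $\beta=\beta_{k+1}$. Fix $I$ with $|I|=k$ and $s\in\{\pm1\}^I$. Consider

$$W=\frac1\rho\sum_{i\in I}p_i(\hat\theta)\big(\rho_i-s_iG_i(\hat\theta)\big).$$

This function is locally Lipschitz, all its terms are positive, and $W(t_0)\ge\gamma z_0\ge\beta_k$.

Consider a time at which $W<\beta_k$. For each $i\in I$ we have $\nu\gamma(1-s_i\xi_i)\le W$, so $1-s_i\xi_i<c\beta\le1/4$. Hence $s_i=\operatorname{sgn}G_i$ and $z_i<c\beta$.

For $j\notin I$, the induction hypothesis applied to $I\cup\{j\}$ now gives $z_j\ge\beta$. At almost every such time, (9) yields $u_i=s_i|u_i|$ on $I$ and

$$U:=\frac1\rho\sum_{i\in I}|u_i|\ge\frac{\underline k\gamma}{c\beta},\qquad U':=\frac1\rho\sum_{j\notin I}|u_j|\le\frac{N\bar k}{\beta}.$$

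Differentiation gives

$$\frac{d(\rho W)}{dt}=\sum_{i\in I}p_i\dot\rho_i-\sum_{i\in I}p_is_i(Hu)_i+\sum_{i\in I}(\nabla p_i\cdot u)\,\rho_iz_i.$$

The first term is at least $-\lambda\rho$. By (8), the second term, including its sign, is at least $\rho(\nu U-LU')$. The third is at least $-c\Lambda\rho(U+U')$. Since $\dot\rho\le0$ and $W>0$, (10) implies

$$\dot W\ge\frac\nu2U-(L+1)U'-\lambda\ge\frac1\beta\Big[\frac{\nu\underline k\gamma}{2c}-(L+1)N\bar k-\lambda\Big]\ge0.$$

Thus $W$ never falls below $\beta_k$. This holds for every fixed $s$. At a given time, choose $s$ with $s_iG_i=|G_i|$. Then $W\le\max_{i\in I}z_i$, which proves (11).

The case $k=1$ is the claim, with

$$z_*=(\nu\gamma c)^N\min\{z_0,1/4\}. \tag{12}$$

∎

**Lemma 3.** *The game has a unique Nash equilibrium $\theta^*$. For every compact $\Omega$, there is $M$ such that $\|\theta-\theta^*\|\le M\|G(\theta)\|_\infty$ on $\Omega$.*

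*Proof.* The zero set $E$ of $G$ is compact, and $H$ is invertible on it. So $E$ is finite. Take a closed ball $B\supseteq E$ and a number $R>2\max_B\|G\|_\infty$.

Consider (4) with $K_i=1$ and $\rho_i=Re^{-t}$. Its right-hand side is locally Lipschitz where all $z_i>0$, and it satisfies (9) with $\bar k=1$ and $\underline k=3/4$. By Assumption 1 and Lemma 2, its solutions from $B$ exist for all time.

The image of $B$ at time $t$ is connected, contains $E$, and lies in $\{\|G\|_\infty\le Re^{-t}\}$. These nonempty compact sublevel sets decrease to $E$. Hence $E$ is nonempty, and every neighborhood of $E$ contains a connected set containing $E$. A finite set with this property is a single point.

The error bound holds near $\theta^*$ because $H(\theta^*)$ is invertible, and on the rest of $\Omega$ by compactness. ∎

### 4.2 Bounds for the Triggered Loop

Fix the gains, thresholds and envelopes, and an initial state with

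$$|G_i(\hat\theta(0))|<\rho_i(0)\qquad\text{for all } i. \tag{13}$$

Work on a time interval starting at zero on which (3) holds. Let $\bar K=\max_iK_i$ and $\underline\sigma=\min_i\sigma_i$. Take $L$ and $z_*$ from Lemma 2, with $\bar\rho=\rho(0)$ and

$$\Omega=\{\theta:|G_i(\theta)|\le\rho_i(0)\ \forall i\},\quad z_0=\tfrac12\min_iz_i(0),\quad \bar k=8\bar K,\quad\underline k=\tfrac13\min_iK_i(1-\sigma_i).$$

Define

$$C_1=\frac{16NL\bar K}{\gamma z_*}+\lambda,\qquad \tau^*=\frac{\underline\sigma z_*^2}{136\,C_1},\qquad\epsilon=\frac{\underline\sigma z_*^2}{256(1+C_1)}. \tag{14}$$

None of these constants depends on $\omega$. They satisfy

$$\epsilon<\tau^*,\qquad e^{\lambda\epsilon}<2,\qquad(1+C_1)\epsilon\le\min\{z_*/4,\,1/30\}.$$

Call a check *accurate* if $|\hat\xi_i-\xi_i|\le\epsilon$ at that time.

**Lemma 4.** *Suppose each player first checks by time $\epsilon$, and thereafter at intervals of at most $\epsilon$. Suppose that, on $[0,t_1)$, all checks are accurate and all $z_i\ge z_*/2$. Then, on $[0,t_1)$:*

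1. *$|u_i|\le16\bar K\rho_i/z_*$ and $|\dot\xi_i|\le C_1$;*
2. *$\hat\theta$ is selfish with deadband $1/6$;*
3. *$z_i\ge z_*$;*
4. *consecutive events of each player are at least $\tau^*$ apart.*

*Proof.* A player is at rest before its first check. Afterwards, let $t'\le t$ be its latest check. Then $\rho_i(t)\le\rho_i(t')\le2\rho_i(t)$, and $\hat z:=1-|\hat\xi_i(t')|\ge z_*/4$.

By (5) and (6), $|q_i|\le16\rho_i(t)/z_*$. Together with $\dot\xi_i=(Hu)_i/\rho_i-\xi_i\dot\rho_i/\rho_i$, this proves item 1.

It follows that $|\hat\xi_i(t')-\xi_i(t)|\le(1+C_1)\epsilon$. If $q_i\neq0$, then (6) gives $\xi_i(t)\operatorname{sgn}q_i\ge1/5-1/30=1/6$. This proves item 2.

The same estimate gives $z_i(t)/2\le\hat z\le3z_i(t)/2$, and so $|q_i|\le8\rho_i(t)/z_i(t)$. If $z_i(t)\le1/4$, then $|\hat\xi_i(t')|>1/2$. Case (b) of (5) then holds, and

$$|q_i|\ge\frac{(1-\sigma_i)\rho_i(t)}{3z_i(t)}.$$

Thus (9) holds from time $\epsilon$ on. Up to that time, $z_i\ge2z_0-C_1\epsilon\ge z_0$. Lemma 2 proves item 3.

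For item 4, let $t'<t''$ be consecutive events of player $i$. Put $\Delta=t''-t'$, and let $w',w''$ be the values of $\psi(\hat\xi_i)$ at these times. On $|x|\le1-z_*/4$, the function $\psi$ is bounded by $4/z_*$ and has Lipschitz constant $16/z_*^2$. Hence

$$|w''|\le\frac4{z_*},\qquad|w''-w'|\le\frac{16}{z_*^2}(C_1\Delta+2\epsilon).$$

If $q_i$ was set to zero at $t'$, then $|w'|<1/2$ and $|w''|\ge1$. Otherwise $|v_i(t')-v_i(t'')|\ge\sigma_i|v_i(t'')|$, and the triangle inequality gives

$$|v_i(t')-v_i(t'')|\ge\frac{\sigma_i}{1+\sigma_i}|v_i(t')|\ge\frac{\sigma_i}4\rho_i(t').$$

Divide by $\rho_i(t')$ and use $1-\lambda\Delta\le\rho_i(t'')/\rho_i(t')\le1$. In both cases,

$$\frac{\underline\sigma}4\le|w''-w'|+\lambda\Delta|w''|\le\frac{17C_1}{z_*^2}\Delta+\frac{\underline\sigma}8.$$

Therefore $\Delta\ge\tau^*$. ∎

## 5. Stability Analysis

**Theorem 1 (Ideal loop).** *Let Assumptions 1 and 2 hold. Take any gains $K_i>0$, any thresholds $\sigma_i\in(0,1)$, any envelopes, and any initial state satisfying (13). The ideal loop has a unique solution on $[0,\infty)$, with finitely many events in every bounded interval. It is selfish with deadband $1/6$, and for some $M$,*

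$$|G_i(\hat\theta(t))|<\rho_i(t),\qquad\|\hat\theta(t)-\theta^*\|\le M\rho(t)\qquad(t\ge0). \tag{15}$$

*If the envelopes are comparable, consecutive events of each player are at least $\tau^*$ apart.*

*Proof.* By (5), the triggering condition stays false for a positive time after each check. The solution can therefore be built uniquely from event to event, on a maximal interval $[0,t_{\max})$ on which all $z_i>0$. If $t_{\max}$ is finite, either events accumulate there or some margin tends to zero.

Fix a finite horizon, and take the constants of Section 4.2 for it. All checks are accurate, so Lemma 4 applies as long as $\min_iz_i\ge z_*/2$. It gives $\min_iz_i\ge z_*$, so by continuity the level $z_*/2$ is never reached. It also separates each player's events by $\tau^*$. Neither obstruction occurs within the horizon, and hence $t_{\max}=\infty$.

Lemma 4 gives selfishness and the deadband, and Lemma 3 gives the second bound in (15). For comparable envelopes, the constants do not depend on the horizon. ∎

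**Theorem 2 (Payoff-based loop).** *Under the hypotheses of Theorem 1, let the envelopes be comparable. There is $\omega^*$ such that, for every $\omega\ge\omega^*$, every admissible choice of the $\omega_i$ and all clock offsets, the payoff-based loop is well defined on $[0,\infty)$. Its nominal action $\hat\theta$ is selfish with deadband $1/6$ and satisfies (15). The played action satisfies*

$$\|\theta(t)-\theta^*\|\le\big(M+2\sqrt N\,T\big)\rho(t). \tag{16}$$

*Consecutive events of each player are at least $\tau^*$ apart, where $\tau^*$ is given by (14) and is independent of $\omega$.*

*Proof.* The proof has two parts. The first shows that the dwell time makes the estimates accurate. The second concludes by Lemma 4.

*A. Accuracy of the Estimates*

Take $T$ so small that $(m+1)T\le\epsilon$. The checks are then as frequent as Lemma 4 requires.

Let $t_1$ be the first time at which either $\min_iz_i=z_*/2$ or some check is inaccurate. Check times are discrete, and $|\hat\xi_i|<1$ at every earlier check. So the loop is well defined up to $t_1$.

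Suppose $t_1<\infty$. Lemma 4 applies on $[0,t_1)$, and continuity gives $z_i(t_1)\ge z_*$. Thus $t_1$ must be an inaccurate check of some player $i$.

Call an event or an amplitude change of any player a *break*. The interval $(t_1-mT,t_1)$ is shorter than $\epsilon$. In it, each player has at most one event, because $\epsilon<\tau^*$. Each also has at most one amplitude change, because its envelope cannot halve. Hence at least $2N+1$ of the $4N+1$ windows used in (7) have no break in their interior.

Let $(t-T,t)$ be such a window. Below, $C$ denotes constants independent of $t_1$, $T$, the frequencies and the offsets. On the window, $u$ and all amplitudes are constant, and

$$\theta(s)-\hat\theta(t)=(s-t)u+S(s).$$

By Lemma 4, this vector has norm at most $CT\rho(t_1)$, which is less than one for small $T$. The Hessian of $J_i$ is bounded within distance one of $\Omega$. Taylor's formula gives

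$$y_i(s)=J_i(\hat\theta(t))+\nabla J_i(\hat\theta(t))\cdot\big[(s-t)u+S(s)\big]+r(s),\qquad|r(s)|\le CT^2\rho(t_1)^2. \tag{17}$$

Since $t-\phi_i$ is a multiple of $T$, the demodulating cosine equals $\cos(\omega_i(s-t))$. Over the window, it is orthogonal to constants, to $s-t$, and to every $S_j$ with $j\neq i$. The term $S_i$ contributes exactly $G_i(\hat\theta(t))$. As $a_i\ge T\gamma\rho(t_1)$,

$$|g_i(t)-G_i(\hat\theta(t))|\le CT\rho(t_1).$$

The speed bound in Lemma 4 also gives $|G_i(\hat\theta(t))-G_i(\hat\theta(t_1))|\le CT\rho(t_1)$.

More than half of the numbers in (7) therefore lie within $CT\rho(t_1)$ of $G_i(\hat\theta(t_1))$, and so does their median. Dividing by $\rho_i(t_1)$ gives

$$|\hat\xi_i(t_1)-\xi_i(t_1)|\le C_2T,$$

with $C_2$ independent of the same quantities as $C$. If $C_2T\le\epsilon$, the check is accurate, a contradiction. Hence $t_1=\infty$ for all sufficiently small $T$.

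*B. Convergence and Exclusion of Zeno Behavior*

Lemma 4 now applies on $[0,\infty)$. It gives the envelope bounds, selfishness, the deadband and the dwell time $\tau^*$. Lemma 3 completes (15), and $\|S\|\le2\sqrt N\,T\rho$ gives (16). ∎

For $\rho_i=c_ie^{-\lambda t}$, the played actions converge to $\theta^*$ at the prescribed rate $\lambda$. Each player uses $O(\log(1/\varepsilon))$ events before the error stays below $\varepsilon$. The frequency $\omega^*$ depends on the game, the tuning and the initial margins, so Theorem 2 is semi-global.

Exact convergence presumes noise-free payoffs. Noise bounded by $T^2\rho(t)^2$ is absorbed in the remainder of (17), so envelopes with a positive floor tolerate a small persistent noise.

Action constraints can be handled through the normal map of [23]. Let $\Theta$ be a product of nondegenerate closed intervals, and let $\pi$ be the projection onto $\Theta$. Each player integrates $\dot x_i=u_i=K_iq_i$ and sets $\hat\theta_i=\pi_i(x_i)$. Define

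$$F_i(x)=G_i(\pi(x))-\big(x_i-\pi_i(x_i)\big).$$

In the trigger, the player replaces $\hat G_i$ by $\hat G_i-(x_i-\hat\theta_i)$. In (7), it uses $m=12N+1$.

**Corollary 1 (Constrained actions).** *Suppose that (2) holds on $\Theta$, in place of Assumptions 1 and 2. Then the game on $\Theta$ has a unique Nash equilibrium. Theorems 1 and 2 hold for the modified loops, with $F_i(x)$ replacing $G_i(\hat\theta)$ in (13) and (15). In the payoff-based loop, each probing action may leave its interval by at most $2T\rho_i$.*

*Proof.* Both $\pi_i(x_i)$ and $x_i-\pi_i(x_i)$ are nondecreasing in $x_i$. So (2) implies

$$\mu\|\pi(x)-\pi(x')\|\le\|F(x)-F(x')\|_\infty. \tag{18}$$

A bound on $F(x)$ therefore bounds $\pi(x)$, and then $x$. Thus $F$ is radially unbounded.

By (2) and continuity, $-H$ is a P-matrix on all of $\Theta$. The proof of Lemma 1 then gives weights $p_i(x)$ satisfying (8) for $H(\pi(x))$, with no restriction on signs.

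Along a locally Lipschitz path, $\dot F=\mathcal Hu$ almost everywhere. Column $j$ of $\mathcal H$ is either column $j$ of $H(\pi(x))$ or minus the $j$th unit vector. For the latter, the left side of (8) equals $p_j\ge\nu$. Hence $\mathcal H$ satisfies (8) and is bounded on compact sets. Lemmas 2 and 4 use only these properties of the Jacobian, so they hold for $F$. When $\hat\theta_i$ moves, $F_i=G_i$, so selfishness and the deadband are preserved.

Running the ideal loop with vanishing envelopes shows, by compactness, that $F$ has a zero. Each payoff is concave in its owner's action on $\Theta$, so the Nash equilibria are the projections of the zeros of $F$. Inequality (18) gives uniqueness and replaces Lemma 3.

Finally, in Part A above, count the corners created by $\pi$ as breaks. On the interval considered there, each $x_j$ has at most two affine pieces, and each piece creates at most two corners. There are at most $6N$ breaks in all, so a majority of the $12N+1$ windows have none. ∎

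## 6. Necessity of the Stampede-Free Condition

The next theorem concerns arbitrary paths. It therefore applies even to a central planner who knows the game.

**Theorem 3.**

*(i) Let the game be quadratic with $H$ invertible, and let $-H$ have a negative principal minor. For any envelopes tending to zero, there is a nonempty open set of initial states satisfying (13) from which no selfish path meets the envelopes.*

*(ii) Let a game with $C^2$ payoffs have a strict stampede at $\theta^0$. For all $\delta\in(0,1)$ and $\lambda>0$, there are envelopes $\rho_i(0)e^{-\lambda t}$ such that $\theta^0$ satisfies (13), but no selfish path from $\theta^0$ with deadband $\delta$ meets them.*

*Proof.*

*A. Quadratic Games*

If $\det(-H_{II})<0$, then $H_{II}$ has a positive real eigenvalue. A corresponding left eigenvector, extended by zeros, is a vector $p\ne0$ such that

$$p_j(H^\top p)_j>0\quad\text{whenever }p_j\neq0.$$

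Among all vectors with this property, choose one with maximal support, and call that support $I$.

We claim that $H_{ij}=0$ for $i\in I$ and $j\notin I$. Otherwise, after a small change of $p_i$ if necessary, $(H^\top p)_j\ne0$. Giving $p_j$ a small value of that sign would enlarge the support.

Let $W=p^\top G$. Then

$$\dot W=\sum_{j\in I}(H^\top p)_j\,u_j.$$

Along a selfish path, this is nonnegative as long as $p_jG_j>0$ for all $j\in I$. Put

$$w=\sum_{i\in I}|p_i|\rho_i(0)-\min_{i\in I}|p_i|\rho_i(0)\ge0.$$

Inside the envelopes, $W>w$ forces $p_jG_j>0$ for every $j\in I$. Since $H$ is invertible, the states satisfying (13) and $W>w$ form a nonempty open set. A selfish path from this set that met the envelopes would keep $W(t)\ge W(0)>0$. This contradicts $W(t)\le\sum_i|p_i|\rho_i(t)\to0$.

*B. General Games*

Choose a strict stampede $d$ at $\theta^0$ with minimal support $I$. For $i,j\in I$, put $s_i=\operatorname{sgn}d_i$, $x_i=|d_i|$ and $Q_{ij}(\theta)=s_iH_{ij}(\theta)s_j$. Then $s_iG_i(\theta^0)>0$ and $Q(\theta^0)x>0$.

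Suppose a probability vector $x'$ satisfies $Q(\theta^0)x'\le0$. Take the largest $\alpha$ with $x-\alpha x'\ge0$. Then $Q(\theta^0)(x-\alpha x')>0$. So $x-\alpha x'$ is nonzero and defines a strict stampede with smaller support, a contradiction.

By Fact B, there is $p>0$ with $p^\top Q(\theta^0)>0$. Choose $\mu>0$ and a closed ball $B$ of radius $r$ about $\theta^0$ on which $s_jG_j>0$ and $(p^\top Q)_j\ge\mu$ for all $j\in I$.

Let $W=\sum_{i\in I}p_is_iG_i$ and $W_0=W(\theta^0)>0$. Take $0<\eta<\mu r/W_0$, and set

$$\bar t=\lambda^{-1}\ln(1+\eta),\qquad\rho_i(0)=(1+\eta)|G_i(\theta^0)|\quad(i\in I).$$

For $j\notin I$, take $\rho_j(0)$ so large that $\delta\rho_j(\bar t)>\max_B|G_j|$.

Suppose a selfish path from $\theta^0$ with deadband $\delta$ meets these envelopes. While $t\le\bar t$ and the path is in $B$, only players in $I$ move, each in the direction $s_i$. Hence $\dot W\ge\mu\|u\|$, and

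$$W_0+\mu\|\hat\theta(t)-\theta^0\|\le W(\hat\theta(t))<(1+\eta)W_0e^{-\lambda t}.$$

By the choice of $\eta$, the path cannot reach the boundary of $B$ by time $\bar t$. At $\bar t$, the inequality gives $W_0<W_0$, a contradiction. ∎

For quadratic games with nonzero principal minors, this is a dichotomy. Either $-H$ is a P-matrix, and the ideal loop meets all envelopes with every tuning, or every choice of vanishing envelopes defeats all selfish motion from some open set of initial states.

For general games, call a game *solvable* if, for all envelopes and all initial states satisfying (13), some selfish path with deadband $1/6$ meets the envelopes. Call it *robustly solvable* if, for every closed ball, it stays solvable under all sufficiently $C^2$-small payoff perturbations supported in that ball.

**Corollary 2.** *A game with $C^2$ payoffs satisfying Assumption 1 is robustly solvable if and only if it has no stampede.*

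*Proof.* Suppose there is no stampede. Then $\min_i\min\{d_iG_i,\,d_i(Hd)_i\}$ is continuous and negative on the product of any closed ball with the unit sphere. It stays negative under small perturbations supported in that ball, and these preserve Assumption 1. Theorem 1 applies to the perturbed game.

Conversely, let $d$ be a stampede at $\theta^0$. Let $\chi$ be a smooth compactly supported function equal to one near $\theta^0$. For $\eta>0$, add to each $J_i$ the function

$$\eta\,\chi(\theta)\Big[d_i(\theta_i-\theta_i^0)+\tfrac12(\theta_i-\theta_i^0)^2\Big].$$

At $\theta^0$, both products in (1) increase by $\eta d_i^2$, so the stampede becomes strict. By Theorem 3(ii), the perturbed game is not solvable, however small $\eta$ is. ∎

## 7. Examples

**Oligopoly.** The four-firm market of [6] is strictly diagonally dominant with negative diagonal, so $-H$ is a P-matrix. With the law of Section 3, Theorem 2 applies from any initial prices and for any thresholds in $(0,1)$, given envelopes that are comparable and satisfy (13), and sufficiently fast probing.

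**Rings with arbitrarily strong coupling.** For $N\ge2$, let

$$J_i(\theta)=-\tfrac12\theta_i^2+\theta_i\,b_i(\theta_{i-1}),\qquad\theta_0:=\theta_N. \tag{19}$$

Suppose each $b_i$ is $C^2$, an odd number of them are nonincreasing, and the others are nondecreasing. The proper principal minors of $-H$ equal one, and $\det(-H)=1-\prod_ib_i'\ge1$. So Assumption 2 holds.

For Assumption 1, suppose $\|G(\theta)\|_\infty\le R$. Then $\theta_N$ is a fixed point of the composition $f$ of the maps $b_i(\cdot)-G_i(\theta)$. Since $f$ is nonincreasing, $|\theta_N|\le|f(0)|$, which is bounded in terms of $R$. The other coordinates are then bounded too.

Now take $N=3$ and $b_i(x)=-cx$ with $c>0$. The linear law $u_i=K_iG_i$, which [6] emulates, has characteristic polynomial

$$(s+K_1)(s+K_2)(s+K_3)+c^3K_1K_2K_3.$$

By the Routh criterion, it is unstable when

$$1+c^3>(K_1+K_2+K_3)\big(K_1^{-1}+K_2^{-1}+K_3^{-1}\big).$$

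Every choice of linear gains thus fails for large $c$. Equal gains fail for $c>2$, so these games are not monotone under any positive diagonal weighting. Theorems 1 and 2 apply for every $c$ and every choice of gains.

**Beyond P-matrix Jacobians.** In (19), take $N=2$ and smooth nondecreasing $b_1,b_2$ with $|b_i|<1$. Let $b_1'$ vanish outside $(-2,-1)$ and $b_2'$ vanish outside $(1,2)$, and let each exceed one somewhere. Assumption 1 holds, and $\det(-H)=1-b_1'b_2'$ changes sign.

Where $b_1'b_2'=0$, the matrix $-H$ is a P-matrix. Elsewhere $G_1<0<G_2$, so a stampede would need $d_1\le0\le d_2$. Then $d_i(Hd)_i\le-d_i^2$ for both players, which forces $d=0$. The game is stampede-free although its Jacobian is singular at some points.

## 8. Conclusions

For games with scalar actions, $C^2$ payoffs and a radially unbounded pseudo-gradient, the absence of stampedes characterizes when selfish motion with a deadband can robustly meet individually chosen envelopes. Whenever a planner can achieve this, a distributed event-triggered law achieves it with arbitrary positive gains and thresholds in $(0,1)$. For comparable envelopes and fast enough probing, the law needs only noise-free payoff measurements and has a uniform dwell time.

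Two quantitative limitations remain. The guaranteed margin (12), and with it the guaranteed dwell time, decreases exponentially with $N$, and we do not know whether this is intrinsic. The required probing frequency also depends on the unknown game.

## Appendix: Two Matrix Facts

**Fact A** (Fiedler and Pták [24]). A real square matrix $A$ is a P-matrix if and only if, for every $d\ne0$, there is an index $i$ with $d_i(Ad)_i>0$.

**Fact B** (Ville's alternative; see [25]). For a real matrix $R$, exactly one of the following holds: some probability vector $x$ satisfies $Rx\le0$, or some positive probability vector $p$ satisfies $p^\top R>0$.
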